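# A counting proof of the approximation guarantee for interaction-preserving discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** The discretization method IPD of Nguyen, Müller, Vreeken and Böhm merges $T$ micro bins so as to minimize a description length. Their main guarantee says that greedy merging is asymptotically a $(2-\epsilon)$-approximation, provided that a fraction $\epsilon$ of the neighboring micro bin pairs have low interaction distance and that the greedy result scores no worse than a single bin. Without this proviso they obtain the factor 2. We derive both statements from one inequality, which holds for every discretization and is proved by counting the gaps between micro bins. The proof does not examine the algorithm, and it shows that every discretization attains the asymptotic factor 2. By a separate pigeonhole argument we also remove the proviso: the ratio of the greedy algorithm tends to 1 as $T\to\infty$, uniformly over all inputs.

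**Keywords** Discretization · Minimum description length · Greedy algorithms · Approximation guarantees

## 1 Introduction

Many discretization methods first cut a dimension into small bins and then decide which neighbors to merge. IPD (Nguyen et al. 2014) makes this decision with a minimum description length (MDL) score, which penalizes a merge if the bins differ in how the other dimensions are distributed. Its authors give a dynamic program and a greedy algorithm for this score.

The guarantee announced in their introduction, which we regard as their main theorem, is that the greedy algorithm is a $(2-\epsilon)$-approximation. In its precise form (their Theorem 6) it is asymptotic, and it assumes that the greedy result is no worse than merging everything. Their Theorem 5 gives the asymptotic factor 2 without that assumption. They prove the two upper bounds separately. We show that both come from the same count.

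An example conveys the idea. Below are $T=8$ micro bins, grouped into $k=3$ macro bins. A dash marks a gap with low interaction distance, and a cross marks a break.

$$[\,\circ-\circ\times\circ\,]\ \times\ [\,\circ-\circ\,]\ -\ [\,\circ\times\circ-\circ\,]$$

The macro bins enclose $r=2$ breaks and $u=3$ low gaps. Apart from lower-order terms, the score charges a fixed $T\log T$ bits, plus at most $\log T$ bits per macro bin and per enclosed break. Every gap is either cut or enclosed, so there are $k+r=T-u$ such charges. Hence the leading part of the score lies between $T\log T$ and $(2T-u)\log T$. The factor 2 follows from $u\ge0$, and the factor $2-\epsilon$ from $u=\epsilon(T-1)$.

This paper contributes:

(a) A two-sided bound on the score of an arbitrary discretization (Theorem 1).

(b) A joint proof of both guarantees of Nguyen et al., under their assumptions and with explicit error terms (Theorem 2).

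(c) An extension showing that the greedy ratio tends to 1 as $T\to\infty$, with no assumption on the greedy result (Theorem 3).

Items (a) and (b) form the simplified proof. They do not depend on (c).

Section 2 fixes the notation and Sect. 3 covers earlier work. We bound the score in Sect. 4 and state the guarantees in Sect. 5. Sections 6 and 7 discuss and summarize the results. All theorems are proved in the Appendix.

## 2 General notions

We fix one dimension, divided into $T\ge2$ consecutive *micro bins*. Each of the $T-1$ *gaps* between neighbors is labeled either *low* or a *break*. IPD obtains the labels by thresholding an interaction distance. We allow arbitrary labels, so no property of that distance is needed. Logarithms are binary.

A *discretization* $dsc$ groups the micro bins into $k$ runs $B_1,\dots,B_k$, called *macro bins*. A gap is *enclosed* if both its neighbors lie in the same macro bin, and is *cut* otherwise. We write $n_j$ for the number of micro bins in $B_j$ and $r_j$ for the number of breaks it encloses. The discretization with a single macro bin is $dsc^1$.

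The code of Rissanen (1983) gives an integer $z\ge1$ the length

$$L_{\mathbb N}(z)=\log c_0+\log z+\log\log z+\cdots,$$

where only positive terms are kept and $c_0\approx2.865$. Since $\log x\le 2x/3$ for all $x>0$, the iterated logarithms are dominated by a geometric series. Thus

$$0\le L_{\mathbb N}(z)\le 2+3\log z\le4z. \tag{1}$$

**Definition 1** [*Practical score*; Nguyen et al. 2014, Sect. 5.2] The score of $dsc$ is

$$
\begin{aligned}
L(dsc)={}&L_{\mathbb N}(k)+\log\binom{T-1}{k-1}
+\sum_{j=1}^k\Big(L_{\mathbb N}(n_j)+(n_j+1)\log\frac{T}{n_j}+n_j\log n_j\Big)\\
&+\sum_{j:\,r_j>0}\Big(L_{\mathbb N}(r_j)+r_j\log(n_j-1)\Big).
\end{aligned}
$$

Its *approximation ratio* is $\rho(dsc)=L(dsc)/\min_{dsc'}L(dsc')$.

The greedy algorithm $\mathrm{IPD}_{gr}$ begins with $T$ macro bins. In each step it finds a merge of two adjacent macro bins that gives the lowest score, with ties broken arbitrarily. It performs this merge if the score strictly decreases, and stops otherwise. We call its output $dsc^{gr}$.

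## 3 Related work

### 3.1 The original analysis

The only earlier proof of the guarantees that we know of is in Sects. 10.3 and 10.4 of Nguyen et al. (2014). It first obtains the lower bound $T\log T$ through a chain of inequalities. It then computes the exact scores of three discretizations: the finest one, the one that merges a single low pair, and $dsc^1$. Comparing the first two shows that the greedy algorithm takes a first step. Two limit computations finish the argument.

The lower bound $T\log T$, the cancellation behind it, and the use of $dsc^1$ as a benchmark are their ideas, and we retain them. We replace the three exact evaluations and the analysis of the first step by one count, and read off the lower bound from the same formula. None of their results is assumed.

### 3.2 MDL-based discretization

Kontkanen and Myllymäki (2007) find MDL-optimal histograms by dynamic programming. Zelaya Mendizábal et al. (2023) optimize a related score by best-first merging. Yang et al. (2023) construct two-dimensional MDL histograms and compare them with IPD empirically. All three optimize scores different from that of Definition 1.

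### 3.3 Guarantees for bin merging

Acharya et al. (2015) prove near-optimality of a merging algorithm for histograms under $\ell_2$ error. Both their objective and their merge rule differ from ours. Our proof of Theorem 3 finds a small adjacent pair by averaging, which is a standard use of the pigeonhole principle.

## 4 Bounding the score

The score has two terms that are paid per micro bin. A micro bin in $B_j$ costs $\log(T/n_j)$ bits for naming its macro bin and $\log n_j$ bits for its position there. The total is $\log T$, whatever the discretization. Counting the remaining terms as in the introductory example gives the following.

**Theorem 1** *Let $T\ge2$. Every discretization $dsc$ that encloses $u$ low gaps satisfies*

$$T\log T\ \le\ L(dsc)\ \le\ (2T-u)\log T+9T .$$

## 5 Approximation guarantees

### 5.1 The factors 2 and $2-\epsilon$

Dividing the upper bound of Theorem 1 by its lower bound yields both guarantees.

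**Theorem 2** *Let $T\ge2$ and let $dsc$ be any discretization.*

*(a) We have $\rho(dsc)\le 2+9/\log T$.*

*(b) If $\epsilon(T-1)$ gaps are low, where $\epsilon\in[0,1]$, and $L(dsc)\le L(dsc^1)$, then $\rho(dsc)\le2-\epsilon+10/\log T$.*

For $dsc=dsc^{gr}$ and $T\to\infty$, parts (a) and (b) are Theorems 5 and 6 of Nguyen et al. (2014).

### 5.2 Removing the assumption

Nguyen et al. check the assumption $L(dsc^{gr})\le L(dsc^1)$ on their data sets. It becomes unnecessary once we use the fact that $\mathrm{IPD}_{gr}$ picks a best merge. While many macro bins remain, some adjacent pair is small. Merging that pair incurs little penalty, and the greedy choice is at least as good.

**Theorem 3** *For every $\delta\in(0,1/3)$ there is a constant $C_\delta>0$ such that, whenever $\log T>C_\delta$,*

$$\rho(dsc^{gr})\le1+2\delta+\frac{C_\delta+10}{\log T}$$

*for every labeling of the gaps and every way of breaking ties. In particular, $\rho(dsc^{gr})\to1$ uniformly as $T\to\infty$.*

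Since $1\le2-\epsilon$, the asymptotic $(2-\epsilon)$ guarantee holds for $\mathrm{IPD}_{gr}$ without the assumption.

## 6 Discussion

The original proof is already short and elementary, so the saving in length is modest. The simplification is mainly one of structure: a single inequality covers both guarantees, and no step of the algorithm has to be examined. It also explains the constants. The factor 2 is a property of the score, and each enclosed low gap improves the bound by $1/T$.

The ratios should be read with care. Every discretization pays the same $T\log T$ bits, so a ratio close to 1 does not by itself show that the greedy cut points are close to the optimal ones. Moreover, our constant $C_\delta$ exceeds 65. Theorem 3 is therefore an asymptotic statement, and it does not account for the ratio of about 1.1 that Nguyen et al. measured in practice.

## 7 Conclusion

We derived the asymptotic factor 2 and the conditional asymptotic factor $2-\epsilon$ for greedy IPD from one count of gaps. A separate averaging argument showed that the greedy ratio tends to 1 as the number of micro bins grows, without the condition.

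## 8 Appendix

### 8.1 Proof of Theorem 1

*Proof (Theorem 1)* As $n_j\log(T/n_j)+n_j\log n_j=n_j\log T$ and $\sum_j n_j=T$, Definition 1 reads $L(dsc)=T\log T+S+R$, where

$$
\begin{aligned}
S&=\sum_j\log\frac T{n_j}+\sum_{j:\,r_j>0}r_j\log(n_j-1),\\
R&=\log\binom{T-1}{k-1}+L_{\mathbb N}(k)+\sum_jL_{\mathbb N}(n_j)+\sum_{j:\,r_j>0}L_{\mathbb N}(r_j).
\end{aligned}
\tag{2}
$$

Let $r=\sum_jr_j$. The $T-1$ gaps consist of $k-1$ cuts, $r$ enclosed breaks and $u$ enclosed low gaps, so $k+r=T-u$.

The term $S$ is a sum of $k+r$ logarithms of numbers in $[1,T]$. Hence $0\le S\le(T-u)\log T$. By (1) and $1\le\binom{T-1}{k-1}\le2^T$, we have $0\le R\le T+4(k+T+r)\le9T$. □

### 8.2 Proof of Theorem 2

*Proof (Theorem 2)* By Theorem 1, a discretization enclosing $u$ low gaps has ratio at most $2-u/T+9/\log T$. This gives (a). For (b), note that $\rho(dsc)\le\rho(dsc^1)$, and that $dsc^1$ has $u/T=\epsilon-\epsilon/T\ge\epsilon-1/\log T$. □

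*Remark* For $dsc^1$, the term $R$ consists of $L_{\mathbb N}(1)$ and at most two further integer codes. So (1) gives $R\le6+6\log T\le12\log T$, and the error term in (b) can be replaced by $13/T$.

### 8.3 Proof of Theorem 3

*Proof (Theorem 3)* For a macro bin $B$ with $n$ micro bins and $b$ enclosed breaks, put

$$w(B)=L_{\mathbb N}(n)-\log n+\big[L_{\mathbb N}(b)+b\log(n-1)\big],$$

where the bracket is omitted if $b=0$. Then (2) gives

$$L(dsc)=(T+k)\log T+L_{\mathbb N}(k)+\log\binom{T-1}{k-1}+\sum_jw(B_j). \tag{3}$$

By the definition of $L_{\mathbb N}$ and by (1), we have $\log c_0\le w(B)\le n(8+\log n)$. If $n=2$, then $w(B)\le2\log c_0$, because $L_{\mathbb N}(2)=1+\log c_0$ and $L_{\mathbb N}(1)=\log c_0$.

Suppose the algorithm has made $t-1$ merges, where $1\le t<T$. One more merge lowers $k$ from $T-t+1$ to $T-t$. This divides the binomial coefficient in (3) by $t/(T-t)$ and does not increase $L_{\mathbb N}(k)$. So a merge that creates the macro bin $B$ lowers the score by at least

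$$\log T+\log\frac t{T-t}+2\log c_0-w(B)\ >\ \log t+2\log c_0-w(B). \tag{4}$$

There are $T-t$ adjacent pairs of macro bins, and each micro bin lies in at most two of them. Hence some pair contains $n\le2T/(T-t)$ micro bins. We apply (4) to this pair. Set

$$C_\delta=\log\frac1\delta+\frac2\delta\Big(8+\log\frac2\delta\Big)$$

and assume $\log T>C_\delta$.

- If $t<\delta T$, then $n<3$, so $n=2$. The saving exceeds $\log t\ge0$.
- If $\delta T\le t\le(1-\delta)T$, then $n\le2/\delta$. The saving exceeds $\log T-C_\delta>0$.

The greedy merge saves at least as much as this one. By induction on $t$, the algorithm therefore performs every merge with $t\le(1-\delta)T$. At least $(1-2\delta)T-1$ of these fall under the second case, and any later merges only lower the score. By Theorem 1, the initial score is at most $2T\log T+9T$. Thus

$$
\begin{aligned}
L(dsc^{gr})&\le2T\log T+9T-\big((1-2\delta)T-1\big)(\log T-C_\delta)\\
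&\le(1+2\delta)\,T\log T+(C_\delta+10)\,T .
\end{aligned}
$$

Dividing by the lower bound $T\log T$ gives the stated inequality. The limit follows because $\rho\ge1$ and $\delta$ can be arbitrarily small. □
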